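\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\begin{document}

\title{A Counting Proof of the Universal Lower Bound\\ for Causal Structure Learning with Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, and interventions are needed to identify it within its class. Porwal, Srivastava and Sinha proved that this always takes at least $\ceil{(n-r)/2}$ single-node interventions, where $n$ is the number of nodes and $r$ is the total number of maximal cliques in the chain components of the class. We give a short counting proof. In a DAG without v-structures, consider the $n$ distinct sets formed by a node together with its parents. Each is a maximal clique, or the parent set of an intervened node, or such a parent set with the intervened node added. Hence $n\le r+2|I|$, where $I$ is the set of intervened nodes. The same count in each chain component gives the full theorem for arbitrary DAGs. The proof constructs no special topological ordering and does not use the characterization of interventional essential graphs.
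\end{abstract}

\section{Introduction}

A causal Bayesian network records the direct causal influences among a collection of random variables as the edges of a directed acyclic graph (DAG). Under the usual assumptions, the joint distribution of the variables reveals only the Markov equivalence class (MEC) of this DAG, that is, its skeleton and its v-structures \citep{VP90}. Members of one class can be told apart by \emph{interventions}, in which chosen variables are randomized. Each intervention is an experiment, so one wants to know how few will do. The basic case is that of \emph{atomic} interventions, which randomize one variable at a time.

\paragraph{Universal Lower Bounds}
Following \citet{Squires20}, a lower bound on the number of interventions is called \emph{universal} if it depends only on the MEC and holds whichever member of the MEC is the true DAG. Such a bound constrains even an experimenter who has guessed the DAG correctly, and so it applies to adaptive and non-adaptive methods alike. The main theorem of \citet{PSS22} is the universal lower bound
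\begin{equation}\label{eq:bound}
  \sum_{S}\ceil{\frac{|S|-r(S)}{2}}\;\ge\;\ceil{\frac{n-r}{2}}
\end{equation}
for atomic interventions on $n$ nodes. Here $S$ runs over the chain components of the MEC, $r(S)$ counts the maximal cliques of $S$, and $r=\sum_S r(S)$. Most of their proof goes into constructing a special topological ordering, called a \emph{clique-block shared-parents} (CBSP) ordering.

\subsection{Our Contributions and Organization of the Paper}

We prove \eqref{eq:bound} by counting \emph{families}, where the family of a node consists of the node and its parents. In a DAG without v-structures, a family that is not a maximal clique is the parent set of another node (Lemma~\ref{lem:family}). If the family of $v$ is the parent set of $w$, then $v$ or $w$ must be intervened on (Lemma~\ref{lem:reverse}). A node has only one family and one parent set, so each intervention accounts for at most two families. This is the whole argument, and each of the two lemmas is proved in a paragraph.

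Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:lower} proves the bound, first for DAGs without v-structures and then in general. The rest of the paper is not needed for that proof. It gives short proofs of three companion results of \citet{PSS22}: tightness up to a factor of two (Section~\ref{sec:tight}), the lower bound for multi-node interventions (Section~\ref{sec:multi}), and the existence of CBSP orderings (Appendix~\ref{sec:cbsp}).

\subsection{Related Work}

\citet{Squires20} used directed clique trees to prove the universal lower bound $\sum_S\lfloor\omega(S)/2\rfloor$, where $\omega(S)$ is the size of a largest clique of $S$. \citet{PSS22} showed that \eqref{eq:bound} is never smaller than this.

The closest later work is that of \citet{CSB22}. An edge $v\to w$ is \emph{covered} if the family of $v$ is the parent set of $w$. \citet[Lemma~1]{Chickering95} showed that reversing a covered edge preserves the MEC, and \citet{CSB22} showed that a set of atomic interventions identifies a DAG exactly when it meets every covered edge. Our Lemma~\ref{lem:reverse} is the necessity half of their theorem, proved by Chickering's argument. They also gave a simple proof of the upper bound $n-r$, and observed that the tail of a covered edge is never the sink of a maximal clique. The lower bound needs the converse of this observation, which is Lemma~\ref{lem:family}. Covered edges were studied further by \citet{CGB23}, who compared the optimal numbers of interventions for different DAGs in one MEC.

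Lemma~\ref{lem:family} is itself classical in another language. Stated for perfect elimination orderings, it is the test by which the maximal cliques of a chordal graph are found in sparse matrix factorization; see \citet{LPP89}, \citet{PS90} and \citet[Chapter~4]{VA15}. We therefore claim neither lemma as new. Our contribution is to show that the two together give \eqref{eq:bound} by a direct count. We know of no earlier proof of \eqref{eq:bound} that avoids CBSP orderings.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graphs}
Let $D$ be a DAG on a finite set of nodes. We write $\pa_D(v)$ for the set of parents of $v$, and call
\[
  \fa_D(v):=\pa_D(v)\cup\{v\}
\]
the \emph{family} of $v$. A \emph{topological ordering} lists the nodes so that parents precede their children. In any such ordering $v$ is the last node of $\fa_D(v)$, so \emph{distinct nodes have distinct families}.

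The \emph{skeleton} of $D$ is the undirected graph obtained by forgetting directions. Adjacency, cliques and (inclusion-)maximal cliques of $D$ refer to its skeleton. The subgraph induced on a set $S$ is written $D[S]$. A \emph{v-structure} is a pair of edges $a\to b\leftarrow c$ with $a$ and $c$ distinct and non-adjacent. Thus, \emph{in a DAG without v-structures every family is a clique}.

The MEC of $D$ consists of the DAGs with the same skeleton and v-structures as $D$. The \emph{essential graph} $\cE(D)$ has this skeleton, with an edge directed if all DAGs in the MEC agree on its direction, and undirected otherwise. Its \emph{chain components} are the connected components formed by its undirected edges, single nodes included. The essential graph is a chain graph \citep[Theorem~4.1]{AMP97}. All we use of this is that no directed edge of $\cE(D)$ has both ends in one chain component.

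\paragraph{Interventions}
An \emph{intervention} is a set $J$ of nodes, and $D^{(J)}$ denotes $D$ with all edges pointing to nodes of $J$ deleted. An \emph{intervention set} $\cI$ is a collection of interventions. It always contains the empty intervention, which stands for observational data and is not counted in its size. DAGs that cannot be distinguished under $\cI$ are called \emph{$\cI$-Markov equivalent}. The following standard criterion may be taken as the definition.

\begin{theorem}[{\citealp[Theorem~10]{HB12}}]\label{thm:hb}
Let $\cI$ be an intervention set containing the empty intervention. Two DAGs $D_1$ and $D_2$ on the same nodes are $\cI$-Markov equivalent if and only if they have the same skeleton and v-structures, and $D_1^{(J)}$ and $D_2^{(J)}$ have the same skeleton for every $J\in\cI$.
\end{theorem}

We say that $\cI$ \emph{fully orients} $D$ if no other DAG is $\cI$-Markov equivalent to $D$. In the notation of interventional essential graphs, this is the condition $\cE_{\cI}(D)=D$. A set of \emph{atomic} interventions $\{\emptyset\}\cup\{\{u\}:u\in I\}$ is identified with the set of nodes $I$. Since $D^{(\{u\})}$ lacks exactly the edges between $u$ and its parents, Theorem~\ref{thm:hb} says that
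\begin{equation}\label{eq:atomic}
\begin{gathered}
  \text{$I$ fully orients $D$ if and only if no DAG $D'\ne D$ in the MEC of $D$}\\
  \text{has $\pa_{D'}(u)=\pa_D(u)$ for all $u\in I$.}
\end{gathered}
\end{equation}

\section{Universal Lower Bound}\label{sec:lower}

The first lemma describes the families that are not maximal cliques.

\begin{lemma}\label{lem:family}
Let $D$ be a DAG without v-structures and let $v$ be a node. Then either $\fa_D(v)$ is a maximal clique, or $\fa_D(v)=\pa_D(w)$ for some node $w$.
\end{lemma}

\begin{proof}
Suppose that the clique $F=\fa_D(v)$ is not maximal. In any fixed topological ordering, let $w$ be the first node outside $F$ that is adjacent to all of $F$. Since $w$ is not a parent of $v$, it is a child of $v$. So $w$ comes after all of $F$, and $F\subseteq\pa_D(w)$. Since $\pa_D(w)$ is a clique, a parent of $w$ outside $F$ would be adjacent to all of $F$ and would precede $w$, contrary to the choice of $w$. Hence $F=\pa_D(w)$.
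\end{proof}

The second lemma shows that the latter alternative forces an intervention. It holds for all DAGs.

\begin{lemma}[\citealp{Chickering95,CSB22}]\label{lem:reverse}
Let $I$ be a set of atomic interventions that fully orients a DAG $D$. If $\fa_D(v)=\pa_D(w)$, then $v\in I$ or $w\in I$.
\end{lemma}

\begin{proof}
Put $P=\pa_D(v)=\pa_D(w)\setminus\{v\}$, and let $D'$ be $D$ with the edge $v\to w$ reversed. A directed cycle in $D'$ would give a directed path in $D$ from $v$ to $w$ with at least two edges. That path would pass through $P$, which is impossible because $P$ consists of parents of $v$. So $D'$ is a DAG. The edge between $v$ and $w$ lies in no v-structure of $D$ or of $D'$, since the third node would belong to $P$ and so be adjacent to both $v$ and $w$. Thus $D'$ is in the MEC of $D$. Only $v$ and $w$ have changed their parent sets, so by \eqref{eq:atomic} one of them is in $I$.
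\end{proof}

\begin{theorem}[\citealp{PSS22}]\label{thm:main}
Let $D$ be a DAG without v-structures that has $n$ nodes and $r$ maximal cliques. If a set $I$ of atomic interventions fully orients $D$, then $|I|\ge\ceil{(n-r)/2}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:family} and~\ref{lem:reverse}, each of the $n$ distinct families of $D$ is a maximal clique, or is $\fa_D(u)$ or $\pa_D(u)$ for some $u\in I$. Hence $n\le r+2|I|$.
\end{proof}

For an arbitrary DAG we make the same count in each chain component. This uses a standard observation (cf.\ \citealp{Meek95,AMP97}), whose proof we include.

\begin{observation}\label{obs:component}
Let $S$ be a chain component of $\cE(D)$. Then $D[S]$ has no v-structures, and all nodes of $S$ have the same parents outside $S$ in $D$.
\end{observation}

\begin{proof}
Edges inside $S$ are undirected in $\cE(D)$, so they lie in no v-structure of any DAG in the MEC. This gives the first claim. For the second, let $b-c$ be an edge inside $S$, and let $a\notin S$ be a parent of $b$. Edges between $a$ and $S$ have the same direction throughout the MEC. Some DAG in the MEC thus contains $a\to b\leftarrow c$, so $a$ is adjacent to $c$. Another contains $a\to b\to c$, so by acyclicity $a$ is a parent of $c$ there, and hence in $D$. The claim follows because $S$ is connected.
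\end{proof}

\begin{theorem}[\citealp{PSS22}]\label{thm:general}
Let $D$ be any DAG on $n$ nodes. For each chain component $S$ of $\cE(D)$, let $r(S)$ be its number of maximal cliques, and put $r=\sum_S r(S)$. If a set $I$ of atomic interventions fully orients $D$, then
\[
  |I|\;\ge\;\sum_S\ceil{\frac{|S|-r(S)}{2}}\;\ge\;\ceil{\frac{n-r}{2}}.
\]
\end{theorem}

\begin{proof}
Fix $S$. By Observation~\ref{obs:component}, Lemma~\ref{lem:family} applies to $H=D[S]$. So a family $\fa_H(v)$ that is not a maximal clique of $H$ equals $\pa_H(w)$ for some $w\in S$. Adding the common parents outside $S$ to both sets gives $\fa_D(v)=\pa_D(w)$, so $v\in I$ or $w\in I$ by Lemma~\ref{lem:reverse}. Each of the $|S|$ distinct families of $H$ is therefore a maximal clique of $H$, or is $\fa_H(u)$ or $\pa_H(u)$ for some $u\in I\cap S$. Hence $|S|\le r(S)+2|I\cap S|$, that is, $|I\cap S|\ge\ceil{(|S|-r(S))/2}$. Summing over the chain components, which partition the nodes, proves the theorem.
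\end{proof}

This completes the proof of \eqref{eq:bound}. The bound depends on $D$ only through $\cE(D)$, so it is universal.

\subsection{Tightness of Universal Lower Bound}\label{sec:tight}

Call $v$ a \emph{clique sink} of a DAG without v-structures if its family is a maximal clique. A maximal clique is contained in the family of its last node in a topological ordering, and so equals that family. There are therefore exactly as many clique sinks as maximal cliques. \citet{PSS22} showed that it suffices to intervene on all the other nodes, so that \eqref{eq:bound} is tight up to a factor of two (see also \citealp{CSB22}). This too follows directly from \eqref{eq:atomic}.

\begin{theorem}[\citealp{PSS22}]\label{thm:tight}
In the notation of Theorem~\ref{thm:general}, some set of $n-r$ atomic interventions fully orients $D$.
\end{theorem}

\begin{proof}
Let $I$ contain, from each chain component $S$, the $|S|-r(S)$ nodes that are not clique sinks of $D[S]$. Let $D'\ne D$ be in the MEC of $D$. Among the edges $v\to w$ of $D$ that are reversed in $D'$, choose one with $v$ earliest in a topological ordering of $D$. This edge is undirected in $\cE(D)$, so $v$ and $w$ lie in one chain component $S$. For each $u\in\pa_D(v)$, the choice of $v$ gives $u\to v\leftarrow w$ in $D'$. This configuration is absent from $D$, so it is not a v-structure, and $u$ is adjacent to $w$. Thus $w$ extends the clique $\fa_{D[S]}(v)$, and so $v\in I$. Since $\pa_{D'}(v)\ne\pa_D(v)$, the theorem follows from \eqref{eq:atomic}.
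\end{proof}

\subsection{Comparison with Known Proofs}

The proof of \citet{PSS22} has four steps.
\begin{enumerate}
\item An induction, modeled on maximum cardinality search, produces a topological ordering that the clique sinks cut into cliques.
\item An extremal rearrangement argument turns this into a CBSP ordering.
\item The characterization of interventional essential graphs \citep[Theorem~18]{HB12}, with its four configurations for strong protection, shows that $I$ meets every pair of consecutive nodes in a block.
\item A decomposition of interventional essential graphs along chain components extends the bound to arbitrary DAGs.
\end{enumerate}
The theorem of \citet{CSB22} can replace the third step, but it leaves the task of bounding the size of a vertex cover of the covered edges. Counting these edges is not enough for that: in a star directed away from its center, every edge is covered and one node meets them all. Counting families avoids the difficulty, because all covered edges leaving $u$ correspond to the single set $\fa_D(u)$.

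In the present proof, Lemma~\ref{lem:family} replaces the first two steps, Lemma~\ref{lem:reverse} the third, and Observation~\ref{obs:component} the fourth. Only two facts are quoted without proof: the criterion for Markov equivalence (Theorem~\ref{thm:hb}) and, for Theorem~\ref{thm:general}, that $\cE(D)$ is a chain graph. Both serve to state the problem in graphical terms, and the earlier proof relies on both as well.

\section{Multi Node Interventions}\label{sec:multi}

The lower bound for larger interventions follows from the atomic one.

\begin{corollary}[\citealp{PSS22}]
In the notation of Theorem~\ref{thm:general}, suppose that $\cI$ fully orients $D$ and that each intervention in $\cI$ has at most $k$ nodes, where $k\ge1$. Then $\cI$ has size at least $\ceil{\ceil{(n-r)/2}/k}$.
\end{corollary}

\begin{proof}
Let $I$ be the union of the interventions in $\cI$. Suppose that $D'$ is in the MEC of $D$ and has $\pa_{D'}(u)=\pa_D(u)$ for all $u\in I$. Then each $J\in\cI$ deletes the same edges from $D'$ as from $D$, so $D'$ is $\cI$-Markov equivalent to $D$ by Theorem~\ref{thm:hb}, and $D'=D$. By \eqref{eq:atomic}, the atomic set $I$ fully orients $D$, so $|I|\ge\ceil{(n-r)/2}$. Finally, $|I|$ is at most $k$ times the size of $\cI$.
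\end{proof}

\section{Conclusion}

The universal lower bound of \citet{PSS22} follows from a count of families, and the count explains both parts of the formula. The quantity $n-r$ is the number of families, taken within chain components, that are not maximal cliques. The factor two arises because an intervention on a node can account for two of these, its own family and its parent set.

\appendix

\section{Existence of Clique-Block Shared-Parents Orderings}\label{sec:cbsp}

Although we did not need it, the main technical result of \citet{PSS22} also follows quickly from Lemma~\ref{lem:family}. Cut a topological ordering of a DAG $D$ without v-structures into \emph{blocks}, by cutting after each clique sink. The ordering is a \emph{CBSP ordering} if (P1) each block is a clique, and (P2) $\pa_D(a)\subseteq\pa_D(b)$ whenever $b$ immediately follows $a$ in a block. The paths in the next proof are known in the sparse matrix literature as maximal supernodes \citep[see][Chapter~4]{VA15}.

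\begin{theorem}[\citealp{PSS22}]
Every DAG $D$ without v-structures has a CBSP ordering.
\end{theorem}

\begin{proof}
For each node $v$ that is not a clique sink, use Lemma~\ref{lem:family} to choose $v^+$ with $\pa_D(v^+)=\fa_D(v)$. Families are distinct, so $v\mapsto v^+$ is injective. As $D$ is acyclic, the edges $v\to v^+$ partition the nodes into directed paths, possibly of one node each, whose last nodes are exactly the clique sinks. Along such a path $x_1\to\dots\to x_m$ we have
\begin{equation}\label{eq:path}
  \pa_D(x_j)=\pa_D(x_1)\cup\{x_1,\dots,x_{j-1}\}\qquad(1\le j\le m).
\end{equation}
Fix a topological ordering $\tau$, and list the paths one after another, sorted by the positions of their first nodes in $\tau$. By \eqref{eq:path}, a parent $u$ of $x_j$ either lies earlier on the same path or is a parent of $x_1$. In the second case $u$, and hence the first node of its path, precedes $x_1$ in $\tau$, so the path of $u$ is listed earlier. The list is therefore a topological ordering. Its blocks are the paths, and \eqref{eq:path} gives both P1 and P2.
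\end{proof}

\end{document}
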